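# A Short Correctness Proof for Global and Local Error-Tolerant Decentralized State Estimation With Positive Deletion Costs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sun, Hadjicostis, and Li introduced four synchronizers that estimate the state of a finite automaton from corrupted sequences recorded at several observation sites. The synchronizers cover two types of errors, global and local, and two methods, system modification and sequence-builder modification. We prove that all four are exact by a single argument: each stores the reachable vertices of a graph that depends on the error type but not on the method. Error costs are non-negative integers with a bounded total. For sequence-builder modification we also require deletions to have positive cost, a condition that belongs to the original model and cannot be dropped. The proof uses two elementary lemmas and also identifies every intermediate estimate. A few slips in the printed constructions are corrected explicitly.

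**Index Terms—** Cost constraints, decentralized state estimation, discrete event system, graph reachability.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $M$, $T_e$ | Set of tuples of recorded sequences; tuple of empty sequences. |
| $c_u$, $\mathbf{C_u}$ | Cost bound; the set $\{0,\dots,c_u\}$. |
| $F(u)$ | Tuples, with costs, that may be recorded when $u$ occurs. |
| $\mathcal{E}(\tau,Q_0)$ | Error-tolerant state estimate for the received tuple $\tau$. |
| $\Lambda(a)$ | Possible effects of the event $a$, or of one insertion if $a=\epsilon$. |
| $V$ | Set of reachable configurations. |
| $X(v)$ | Estimate stored at node $v$ of a synchronizer. |

## I. Introduction

When a discrete event system is monitored at several observation sites (OSs), each site sees only part of its behavior. A coordinator that collects their records knows the order of events within each record, but not how the records interleave. If symbols can also be deleted, inserted, or replaced, the coordinator must account for both the unknown order and the unknown errors when it estimates the state.

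The error-free problem is introduced in [2] and treated by breadth-first search in [3]. The work in [4] considers a single observation sequence that is corrupted under a cost constraint. In [1], Sun, Hadjicostis, and Li combine the two settings. They distinguish global errors, which alter the observation sequence before it is projected to the OSs, from local errors, which alter each projection separately. For each type they construct two estimators, called synchronizers. Their main result, [1, Theorems 1–4], is that all four return the exact set of possible states and costs. Its proof passes through seven lemmas, and we know of no other proof. The later work [5] turns to offline estimation and opacity.

Our tools are classical. Correcting a string with respect to an automaton is treated by dynamic programming in [6] and as a path problem in [7]. In [8], Allauzen and Mohri compose a string, a one-state edit transducer, and an automaton, and they view several algorithms as different orders of exploring the resulting graph. This is the closest precedent for our argument, and we borrow both ideas. Dynamic programming over the prefixes of a partially ordered word is standard in trace theory [9], [10]. The cost counter and the regular expression for corrupted sequences appear in [4]. No result of these papers, or of [1], is assumed in our proofs.

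This paper contributes a shorter proof in three steps. First, one factorization decomposes both types of errors into elementary steps. Second, these steps define a graph whose reachable vertices give the estimates. Third, the contents of each synchronizer are shown to be exactly these vertices. The third step needs positive deletion costs for the two synchronizers that modify the sequence-builder.

## II. Preliminaries

### A. System Model

Let $G=(Q,\Sigma,\delta,Q_0)$ be a nondeterministic finite automaton, with $\delta:Q\times\Sigma\to2^Q$ and initial states $Q_0\subseteq Q$. We extend $\delta$ to strings and to sets of states as usual. In particular, $\delta(q,\epsilon)=\{q\}$ for the empty string $\epsilon$.

### B. Decentralized Observations

The OSs are indexed by $\mathcal I=\{1,\dots,m\}$, and site $i$ observes $\Sigma_i\subseteq\Sigma$. Put $\Sigma_{\mathcal I}=\bigcup_i\Sigma_i$ and $I(\sigma)=\{i\mid\sigma\in\Sigma_i\}$. Events outside $\Sigma_{\mathcal I}$ are *unobservable*. For $\Gamma\subseteq\Sigma$, the projection $P_\Gamma$ erases the symbols outside $\Gamma$. We abbreviate $P_{\Sigma_i}$ to $P_i$ and $P_{\Sigma_{\mathcal I}}$ to $P_{\mathcal I}$.

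The coordinator receives an element of $M=\Sigma_1^*\times\dots\times\Sigma_m^*$. This set is a monoid under componentwise concatenation, with identity $T_e=(\epsilon,\dots,\epsilon)$. The map $P(u)=(P_1(u),\dots,P_m(u))$ is a homomorphism into $M$.

To *release* $y\in M$ from a tuple $y\rho$ is to remove this prefix, leaving the *remainder* $\rho$. The sequence-builder (S-builder) of [1] releases tuples $P(b)$ with $b\in\Sigma_{\mathcal I}$. Its multi-S-builder releases tuples $y\ne T_e$ with at most one symbol per component.

## III. Error Model and Its Factorization

Pairs consisting of a string (or tuple) and a cost are multiplied by $(x,c)(y,k)=(xy,c+k)$. Products and Kleene stars of sets of pairs refer to this operation.

An *error relation matrix* (ERM) $[R]$ over $\Gamma\subseteq\Sigma$ gives the cost $[R]_{a,b}\in\mathbb Z_{\ge0}\cup\{\infty\}$ of recording $a$ as $b$, for $a,b\in\Gamma\cup\{\epsilon\}$. Its diagonal is zero. For $\sigma\in\Gamma$, the entry $[R]_{\sigma,\epsilon}$ is a deletion cost and $[R]_{\epsilon,\sigma}$ is an insertion cost. Pairs of infinite cost are discarded throughout. Define

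$$
r(a)=\begin{cases}
\{(b,[R]_{a,b})\mid b\in\Gamma\cup\{\epsilon\}\}, & a\in\Gamma,\\
\{(\epsilon,0)\}, & a\in\Sigma\setminus\Gamma,\\
\{(b,[R]_{\epsilon,b})\mid b\in\Gamma\}, & a=\epsilon,
\end{cases}
$$

and let $J=r(\epsilon)^*$. Each symbol of a sequence is kept, replaced, or deleted, and insertions may occur anywhere. The erroneous versions of $a_1\cdots a_n\in\Gamma^*$, with their costs, therefore form the set

$$
\overline{\mathcal R}(a_1\cdots a_n)=J\,r(a_1)\,J\cdots r(a_n)\,J,\qquad \overline{\mathcal R}(\epsilon)=J. \tag{1}
$$

Global errors are specified by one ERM $[R]$ over $\Sigma_{\mathcal I}$. Local errors are specified by an ERM $[R_i]$ over each $\Sigma_i$, with associated $r_i$, $J_i$, and $\overline{\mathcal R}_i$. Consider the monoid homomorphisms

$$
\varphi_g(\omega,c)=(P(\omega),c),\qquad
\varphi_l\big((\omega_1,c_1),\dots,(\omega_m,c_m)\big)=\Big((\omega_1,\dots,\omega_m),\sum_i c_i\Big).
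$$

When $u\in\Sigma^*$ occurs, the tuples that may be recorded, with their costs, are

$$
F(u)=\begin{cases}
\varphi_g\big(\overline{\mathcal R}(P_{\mathcal I}(u))\big) & \text{(global)},\\
\varphi_l\big(\overline{\mathcal R}_1(P_1(u))\times\dots\times\overline{\mathcal R}_m(P_m(u))\big) & \text{(local)}.
\end{cases}
$$

**Definition 1 (Steps).** Under global errors, let $\Lambda(a)=\varphi_g(r(a))$ for $a\in\Sigma\cup\{\epsilon\}$. Under local errors, let

$$
\Lambda(\sigma)=\varphi_l\big(r_1(\sigma)\times\dots\times r_m(\sigma)\big),\qquad\sigma\in\Sigma,
$$

and let $\Lambda(\epsilon)$ consist of the pairs $((\epsilon,\dots,b,\dots,\epsilon),k)$ with $b$ in some position $i$ and $(b,k)\in r_i(\epsilon)$. A *step* is a triple $(a,y,k)$ with $(y,k)\in\Lambda(a)$.

In a step $(a,y,k)$, the system executes $a$, the OSs record $y$, and the cost is $k$. Table I lists all steps. Its last two columns name the matching clauses of [1] and are used in Section IV.

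**Table I. Steps and the corresponding clauses of [1]**

| Errors | $a$ | $y$ | $k$ | Modified system | Modified builder |
|---|---|---|---|---|---|
| Global | unobservable | $T_e$ | $0$ | $\Delta_{g_1}$ | none |
| Global | in $\Sigma_{\mathcal I}$ | $P(b)$, $b\in\Sigma_{\mathcal I}\cup\{\epsilon\}$ | $[R]_{a,b}$ | $\Delta_{g_2}$ | H1 if $b=\epsilon$, else H2 |
| Global | $\epsilon$ | $P(b)$, $b\in\Sigma_{\mathcal I}$ | $[R]_{\epsilon,b}$ | $\Delta_{g_3}$ | H2 |
| Local | unobservable | $T_e$ | $0$ | $\Delta_{l_1}$ | none |
| Local | in $\Sigma_{\mathcal I}$ | $(b_1,\dots,b_m)$, $b_i\in\Sigma_i\cup\{\epsilon\}$, $b_i=\epsilon$ for $i\notin I(a)$ | $\sum_{i\in I(a)}[R_i]_{a,b_i}$ | $\Delta_{l_1}$, $\Delta_{l_2}$ | LH2 |
| Local | $\epsilon$ | $b\in\Sigma_i$ in position $i$, $\epsilon$ elsewhere | $[R_i]_{\epsilon,b}$ | $\Delta_{l_3}$ | LH1 |

**Lemma 1.** Under either type of error, for every $u=\sigma_1\cdots\sigma_n\in\Sigma^*$, $n\geq0$,

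$$
F(u)=\Lambda(\epsilon)^*\,\Lambda(\sigma_1)\,\Lambda(\epsilon)^*\cdots\Lambda(\sigma_n)\,\Lambda(\epsilon)^*. \tag{2}
$$

All proofs are given in the Appendix.

## IV. State Estimation Under Global and Local Errors

Problems 1 and 2 of [1] are the global and local cases of the following problem.

**Problem 1.** Given $G$, the ERMs, a bound $c_u\in\mathbb Z_{\ge0}$, and a received tuple $\tau\in M$, compute

$$
\mathcal E(\tau,Q_0)=\{(q,c)\in Q\times\mathbf{C_u}\mid\exists u\in\Sigma^*:\ q\in\delta(Q_0,u)\wedge(\tau,c)\in F(u)\}.
$$

**Definition 2 (Configuration graph).** A *configuration* is a triple $(q,\rho,c)\in Q\times M\times\mathbf{C_u}$. Each step $(a,y,k)$ labels the *edges*

$$
(q,\,y\rho,\,c)\longrightarrow(q',\,\rho,\,c+k),\qquad q'\in\delta(q,a),\quad c+k\le c_u. \tag{3}
$$

We write $V$ for the set of configurations reachable from $Q_0\times\{\tau\}\times\{0\}$.

**Lemma 2.** If $\tau=x\rho$ in $M$, then $(q,\rho,c)\in V$ if and only if $(q,c)\in\mathcal E(x,Q_0)$.

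We next recall the synchronizers of [1]. Each has *nodes*, a root, and release transitions, which we call *arcs*. It also has an initial set $X_0$, an unobservable reach $\operatorname{UR}$, and an update operator $\operatorname{R}_f$ for each arc $f$.

### A. Estimation From the Perspective of System Modification

Method A attaches the steps to the system. The modified system has state set $Q\times\mathbf{C_u}$. For each step $(a,y,k)$, it has a transition labeled $y$ from $(q,c)$ to $(q',c+k)$ whenever $q'\in\delta(q,a)$ and $c+k\le c_u$.

By Table I, this is the system $G_g$ or $G_l$ of [1]. The only difference is that $G_g$ writes the label $P(b)$ as $b$, and the label $T_e$ as $\epsilon$ or as an unobservable event. The synchronizer has the following data.

- The nodes are remainders $\rho$, the root is $\tau$, and $X_0=Q_0\times\{0\}$.
- For each label $y\ne T_e$ there are arcs $f:y\rho\to\rho$. The operator $\operatorname{R}_f$ takes $y$-successors in the modified system.
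- $\operatorname{UR}$ is closure under the transitions labeled $T_e$.

### B. Estimation From the Perspective of S-Builder Modification

Method B attaches the steps to the builder. The synchronizer has the following data.

- The nodes are pairs $(\rho,c)\in M\times\mathbf{C_u}$, the root is $(\tau,0)$, and $X_0=Q_0$.
- For each step $(a,y,k)$ with $a\in\Sigma_{\mathcal I}\cup\{\epsilon\}$ there are arcs $f:(y\rho,c)\to(\rho,c+k)$ whenever $c+k\le c_u$. The operator is $\operatorname{R}_f=\delta(\cdot,a)$.
- $\operatorname{UR}$ is closure under the unobservable transitions of $G$.

By Table I, these arcs are the transitions of the builders in [1, Definitions 4 and 7]. For $a=\epsilon$, the update in [1] is $\operatorname{UR}$. It agrees with $\delta(\cdot,\epsilon)$ because it is applied only to sets already closed under $\operatorname{UR}$.

### C. Estimation-by-Release

The four synchronizers are built by the same procedure.

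**Algorithm 1 (Construction of a synchronizer, after [1]).** Create the root. Visit each created node $v$ once, in the order given below, and perform two operations.

1. *Estimation.* If $v$ is the root, set $X(v)=\operatorname{UR}(X_0)$. Otherwise set
$$
X(v)=\bigcup_{\text{stored arcs } f:\,v'\to v}\operatorname{UR}\big(\operatorname{R}_f(X(v'))\big). \tag{4}
$$
2. *Release.* For each arc $f$ leaving $v$ with $\operatorname{R}_f(X(v))\ne\emptyset$, store $f$ and create its target if it is new.

For a node that is never created, put $X(v)=\emptyset$.

The visiting order proceeds in layers. Under global errors it is breadth-first: an arc that releases $y\neq T_e$ leads to the next layer, and an arc that releases $T_e$ stays in the current one. Under local errors the layers follow decreasing values of $N(\rho)=\sum_i|\rho^{(i)}|$, the total length of the remainder. In Method B, nodes of a layer that have the same remainder are visited in order of increasing cost.

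**Theorem 1.** Let the errors be global or local, and let $\tau\in M$. For Method B, assume that every deletion has positive cost. Then Algorithm 1 terminates, and for every factorization $\tau=x\rho$ in $M$,

$$
\mathcal E(x,Q_0)=\begin{cases}
X(\rho) & \text{(Method A)},\\
\{(q,c)\mid c\in\mathbf{C_u},\ q\in X((\rho,c))\} & \text{(Method B)}.
\end{cases}
$$

Taking $x=\tau$ and $\rho=T_e$ gives Theorems 1 and 3 of [1] for Method A, and Theorems 2 and 4 of [1] for Method B.

**Example 1.** Let $G$ be $q_0\xrightarrow{\alpha}q_1\xrightarrow{\beta}q_2$, with $Q_0=\{q_0\}$, $\Sigma_1=\{\alpha\}$, and $\Sigma_2=\{\alpha,\beta\}$. Allow two local errors of unit cost: deletion of $\alpha$ at site 1 and insertion of $\beta$ at site 2. For $c_u=2$ and $\tau=(\epsilon,\alpha\beta)$,

$$
V=\{(q_0,\tau,0),\ (q_1,(\epsilon,\beta),1),\ (q_2,T_e,1),\ (q_1,T_e,2)\}.
$$

Method A stores the last two configurations as $X(T_e)=\{(q_2,1),(q_1,2)\}$. Method B stores them as $X((T_e,1))=\{q_2\}$ and $X((T_e,2))=\{q_1\}$. ∎

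**Remark 1.** The definitions above resolve the following slips and implicit conventions in the arXiv text of [1].

1. The recursion for erroneous sequences ends with any number of insertions, as in (1). This agrees with [1, Example 1] and with [4].
2. The clauses $\Delta_{g_2}$ and $\Delta_{l_2}$ are unions over all admissible original events. The requirement in $\mathcal{CD}2$ that a site not observing the event record nothing applies to every such site.
3. A builder transition exists whenever its stated conditions hold. Deletions remain available at a site whose sequence is exhausted.
4. The unobservable reach of a modified system includes all transitions that record nothing, as in [1, Example 4].
5. The loop in [1, Algorithm 1], as printed, exits when the ending nodes have been created but not yet estimated. We visit this last layer too, as is done in [1, Example 3].

## V. Discussion and Comparison of the Two Proofs

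In [1], three explicit interleavings of indexed strings connect the error model to the constructions (Lemmas 1, 4, and 5 there). Two auxiliary families of totally ordered sequences are introduced for Method B. An induction on string length, which relies on the algorithm of [3], establishes one synchronizer, and the argument is then carried over to the other three.

Here the interleavings are replaced by the identity $JJ=J$, which aligns the factorizations of all the OSs. The auxiliary sequence families are not needed. The two methods differ only in whether the cost coordinate of a configuration is kept in the estimate or in the node, so one closure argument covers both. The algorithms are those of [1], and we do not revisit their complexity.

**Remark 2.** The abstract of [1] stipulates positive error costs, although its formal definition of cost permits zero. Theorem 1 uses positivity only for deletions in Method B, and there it cannot be dropped. Take $m=1$, $Q_0=\{q_0\}$, and a single observable transition $q_0\xrightarrow{\alpha}q_1$ whose event can be deleted at cost zero. For $\tau=T_e$ and $c_u=0$, we have $\mathcal E(\tau,Q_0)=\{(q_0,0),(q_1,0)\}$. Method B visits only the root and stores $\{q_0\}$.

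## VI. Conclusion

The four synchronizers of [1] compute reachability in the configuration graph of the corresponding error model. This gives a common proof that their final and intermediate estimates are exact. The proof applies to system modification with arbitrary non-negative integer costs, and to S-builder modification when deletion costs are also positive.

## Appendix

### Proof of Lemma 1

Consider an ERM over $\Gamma$. For $\sigma\in\Sigma\setminus\Gamma$ we have $J\,r(\sigma)\,J=JJ=J$. The erased events can therefore be restored in (1):

$$
\overline{\mathcal R}(P_\Gamma(u))=J\,r(\sigma_1)\,J\cdots r(\sigma_n)\,J. \tag{5}
$$

Under global errors, applying the homomorphism $\varphi_g$ to (5) gives (2).

Under local errors, (5) gives every site a factorization with the same number of factors. Put $\mathbf J=J_1\times\dots\times J_m$ and $\mathbf r(\sigma)=r_1(\sigma)\times\dots\times r_m(\sigma)$. Since tuples multiply componentwise,

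$$
\overline{\mathcal R}_1(P_1(u))\times\dots\times\overline{\mathcal R}_m(P_m(u))=\mathbf J\,\mathbf r(\sigma_1)\,\mathbf J\cdots\mathbf r(\sigma_n)\,\mathbf J.
$$

The monoid $\mathbf J$ is generated by single insertions at single sites, so $\varphi_l(\mathbf J)=\Lambda(\epsilon)^*$. Applying $\varphi_l$ to the last display gives (2). ∎

### Proof of Lemma 2

A sequence of steps $(a_1,y_1,k_1),\dots,(a_p,y_p,k_p)$ labels a path from $Q_0\times\{x\rho\}\times\{0\}$ to $(q,\rho,c)$ if and only if

$$
q\in\delta(Q_0,a_1\cdots a_p),\qquad (x,c)=(y_1,k_1)\cdots(y_p,k_p),\qquad c\le c_u.
$$

Necessity follows from (3) after canceling $\rho$. For sufficiency, follow a run of $G$ to $q$, and after $j$ steps use the remainder $y_{j+1}\cdots y_p\rho$ and the cost $k_1+\dots+k_j$. This cost is at most $c_u$ because costs are non-negative.

For fixed $u$, the products $(y_1,k_1)\cdots(y_p,k_p)$ over all step sequences with $a_1\cdots a_p=u$ form the right-hand side of (2), which is $F(u)$. Taking the union over $u$ proves the lemma. ∎

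### Proof of Theorem 1

*Every stored arc leads to a node that is visited later.* Consider an arc that releases $y$.

- If $y\ne T_e$ and the errors are local, the arc decreases $N$, so its target is in a later layer.
- If $y\ne T_e$ and the errors are global, give each occurrence of $\sigma$ in each component of a tuple the weight $1/|I(\sigma)|$, and let $D$ denote total weight. Then $D(P(b))=1$ for all $b\in\Sigma_{\mathcal I}$. A node with remainder $\rho$ therefore belongs to layer $D(\tau)-D(\rho)$, however it is reached. So the target is in the next layer and in no earlier one.
- If $y=T_e$, the arc belongs to Method B and deletes an event of $\Sigma_{\mathcal I}$. It keeps the remainder and, by assumption, strictly increases the cost. So its target comes later in the same layer.

All remainders are tuples of suffixes of the components of $\tau$, and all costs lie in $\mathbf{C_u}$. Hence finitely many nodes are created, and the algorithm terminates.

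*The stored configurations are exactly the reachable ones.* Identify an element $(q,c)\in X(\rho)$ in Method A, or $q\in X((\rho,c))$ in Method B, with the configuration $(q,\rho,c)$. Let $S$ be the set of configurations stored in this way.

Call an edge (3) *internal* if $y=T_e$ in Method A, or if $a$ is an unobservable event in Method B. By the definitions in Sections IV-A and IV-B, $\operatorname{UR}$ is closure under the internal edges, and the operators $\operatorname{R}_f$ together follow exactly the other edges. The algorithm thus starts from $Q_0\times\{\tau\}\times\{0\}$ and only follows edges, so $S\subseteq V$.

Conversely, $S$ contains $Q_0\times\{\tau\}\times\{0\}$, so it suffices to show that $S$ is closed under edges. Let $z$ be stored at $v$, and let $z\to z'$ be an edge. If the edge is internal, then $z'\in S$ because $X(v)$ is closed under $\operatorname{UR}$. Otherwise $z'\in\operatorname{R}_f(X(v))$ for some arc $f$ leaving $v$. This set is nonempty, so $f$ is stored when $v$ is visited. The target of $f$ is visited later, and (4) then stores $z'$ there.

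Hence $S=V$, and Lemma 2 gives both formulas. ∎

## References

[1] D. Sun, C. N. Hadjicostis, and Z. Li, "Global and local error-tolerant decentralized state estimation under partially ordered observations," *IEEE Trans. Autom. Control*, pp. 6719–6734, 2025, doi: 10.1109/TAC.2025.3565213. Numbering follows arXiv:2401.09110.

[2] C. N. Hadjicostis and C. Seatzu, "Decentralized state estimation in discrete event systems under partially ordered observation sequences," in *Proc. 13th Int. Workshop Discrete Event Syst.*, 2016, pp. 367–372.

[3] D. Sun, C. N. Hadjicostis, and Z. Li, "Decentralized state estimation via breadth-first search through partially ordered observation sequences," in *Proc. 62nd IEEE Conf. Decis. Control*, 2023.

[4] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Error- and tamper-tolerant state estimation for discrete event systems under cost constraints," arXiv:2011.01371, 2020.

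[5] D. Sun, C. N. Hadjicostis, and Z. Li, "Decentralized state estimation and opacity verification based on partially ordered observation sequences," arXiv:2502.10367, 2025.

[6] R. A. Wagner, "Order-$n$ correction for regular languages," *Commun. ACM*, vol. 17, no. 5, pp. 265–268, 1974.

[7] E. W. Myers and W. Miller, "Approximate matching of regular expressions," *Bull. Math. Biol.*, vol. 51, no. 1, pp. 5–37, 1989.

[8] C. Allauzen and M. Mohri, "Linear-space computation of the edit-distance between a string and a finite automaton," arXiv:0904.4686, 2009.

[9] A. Bertoni, G. Mauri, and N. Sabadini, "Membership problems for regular and context-free trace languages," *Inf. Comput.*, vol. 82, no. 2, pp. 135–150, 1989.

[10] A. Avellone and M. Goldwurm, "Analysis of algorithms for the recognition of rational and context-free trace languages," *RAIRO Theor. Inform. Appl.*, vol. 32, no. 4–6, pp. 141–152, 1998.
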